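\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eip}[1]{\mathrm{e}^{2\pi\mathrm{i}#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\V}{\mathcal{V}}
\DeclareMathOperator{\I}{\mathcal{I}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\title{An elementary proof for Prony's method on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prony's method finds the support of a discrete measure as the common zeros of the polynomials in the kernel of a moment matrix.
Kunis, M\"oller, and von der Ohe proved that it succeeds for $q$-separated points on the unit sphere in $\R^d$ if the degree satisfies $n>2.5\pi d/q+1$.
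We give a short, self-contained proof which needs only $n\ge2\pi d/q+1$.
It integrates one explicit polynomial over disjoint spherical caps, and its one analytic estimate is the comparison of a monotone sum with an integral.
The same method proves the corresponding theorem on the torus.
\end{abstract}

\section{Introduction}

The task in Prony's method is to recover a measure $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ from finitely many moments.
The moments of order up to $2n$ determine the bilinear form
\begin{equation*}
 (p,g)\mapsto\int pg\dd\mu=\sum_{j=1}^M\hat f_j\,p(x_j)g(x_j)
\end{equation*}
on the polynomials of degree at most $n$, and the method succeeds if the polynomials in the kernel of this form have exactly the common zeros $x_1,\dots,x_M$.
The main theorem of Kunis, M\"oller, and von der Ohe \cite[Thm.~3.14]{KMO} guarantees this for signed measures on the sphere $\Sp^{d-1}$, provided that the points have mutual geodesic distances larger than $q$ and $n>2.5\pi d/q+1$.

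The proof has an algebraic and an analytic part.
The algebraic part shows that interpolation in degree $n-1$ implies identifiability in degree $n$.
This is classical in the theory of the regularity of finite point sets, cf.~\cite[Ch.~4]{Ei}.
It is obtained from Gr\"obner bases in \cite[Thm.~3.3]{KMO}, and a shorter argument by stagnation of ranks was given, for the max-degree, in \cite[Lem.~2.7, Thm.~2.8]{KMPO}.
The analytic part, which carries the real difficulty, shows that separated points admit interpolation.
It is quoted in \cite{KMO} from \cite[Thm.~2.4]{Ku}, and we know of three approaches to it.
The first one \cite{KP,Ku} constructs kernels with strong pointwise decay, counts the points in rings by a packing argument, and sums over the rings to apply Gershgorin's theorem.
The second one, due to Marzo and Pridhnani \cite{MP}, carries Ingham's method over to the sphere.
It uses the spectral decomposition of the Laplace--Beltrami operator, spherical convolution, the Funk--Hecke formula, and a bound for the first Dirichlet eigenvalue of a cap.
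The third one \cite{MNSW,NW} argues by duality and approximates sums of disjoint bump functions by means of a Jackson theorem, which leaves the constant unspecified.

The proof below is closest to the first approach, from which it takes diagonal dominance, and it shares the use of disjoint caps with the third.
The difference is that we integrate a kernel over the caps instead of evaluating it at their centers.
The off-diagonal entries of a row then add up to at most the mass of the kernel outside one cap, so that no points have to be counted.
It remains to find a polynomial with more than half of its mass in a cap, a threshold familiar from Logan's phenomenon in $L^1$ recovery, cf.~\cite{DS}.
We use a variant of the classical Jackson kernels whose exponent is matched to the surface measure, and the required inequality becomes one line of calculus in which the dimension does not occur.
The algebraic part is settled by a single formula.
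Thus the proof needs neither packing and decay estimates, nor spectral theory, nor an approximation theorem.
It also yields the other two theorems of \cite{KMO}, on arbitrary fields and on the torus.
Our constants improve on those of \cite{KMO} but are not the best known, since Ingham's method gives smaller ones, see \cite[Thm.~1.5]{MP} and \cite[Cor.~2.10]{KMPO}.

\section{Preliminaries}

Let $\K$ be a field, $d,M\in\N$, and let $\Omega=\{x_1,\dots,x_M\}\subset\K^d$ consist of $M$ distinct points.
We write $\Pi_n$ for the polynomials in $\K[X_1,\dots,X_d]$ of total degree at most $n$, $\I_n(\Omega)$ for those among them that vanish on $\Omega$, and $\V(P)\subset\K^d$ for the set of common zeros of a set $P$ of polynomials.
A space of functions \emph{interpolates} on $\Omega$ if $p\mapsto(p(x_j))_{j=1}^M$ maps it onto $\K^M$.
Equivalently, it contains $p_1,\dots,p_M$ such that the matrix $(p_j(x_i))_{i,j=1}^M$ is invertible.

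We use two standard facts on real or complex matrices.
First, if $A$ has full row rank and $D$ is invertible, then $A^*D$ is injective and hence
\begin{equation}\label{eq:ker}
 \ker(A^*DA)=\ker A.
\end{equation}
Second, if a square matrix $B=(b_{ij})$ satisfies $|b_{ii}|-\sum_{j\ne i}|b_{ij}|\ge\gamma>0$ for all $i$, then
\begin{equation}\label{eq:dom}
 \|Bc\|_\infty\ge\gamma\|c\|_\infty
\end{equation}
for all vectors $c$, as one sees from a row $i$ with $|c_i|=\|c\|_\infty$.
In particular, $B$ is invertible.

\section{Main results}

The first subsection contains the algebraic step and a criterion for interpolation.
The second and the third apply them to the torus and to the sphere.
These two applications are independent, so the proof of the main result, Theorem~\ref{thm:sphere}, consists of Sections~\ref{sect:general} and~\ref{sect:sphere} only.

\subsection{Interpolation and common zeros}\label{sect:general}

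We begin with a direct proof of \cite[Thm.~3.3]{KMO} and of its max-degree variant \cite[Thm.~2.8]{KMPO}.

\begin{thm}\label{thm:zeros}
If $\Pi_n$ interpolates on $\Omega$, then $\Omega=\V(\I_{n+1}(\Omega))$.
The same holds if the total degree is replaced by the max-degree, that is, by the largest degree in a single variable.
\end{thm}
\begin{proof}
Clearly $\Omega\subset\V(\I_{n+1}(\Omega))$.
Let $y\in\K^d\setminus\Omega$.
For each $j$ choose $L_j\in\Pi_n$ with $L_j(x_i)=\delta_{ij}$ and a coordinate $s_j$ in which $x_j$ and $y$ differ.
Then
\begin{equation*}
 p:=1-\sum_{j=1}^M\frac{X_{s_j}-y_{s_j}}{x_{j,s_j}-y_{s_j}}\,L_j
\end{equation*}
has degree at most $n+1$, for either notion of degree, vanishes on $\Omega$, and satisfies $p(y)=1$.
\end{proof}

The interpolation condition will be verified by the following observation.

\begin{lemma}\label{lem:half}
Let $(S,\sigma)$ be a measure space, let $C_1,\dots,C_M\subset S$ be measurable and pairwise disjoint, and let $K_1,\dots,K_M\colon S\to\R$ be integrable with
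\begin{equation*}
 \int_{S\setminus C_i}|K_i|\dd\sigma<\int_{C_i}K_i\dd\sigma,\qquad i=1,\dots,M.
\end{equation*}
Then the matrix with entries $b_{ij}:=\int_{C_j}K_i\dd\sigma$ is invertible.
\end{lemma}
\begin{proof}
By disjointness, $\sum_{j\ne i}|b_{ij}|\le\int_{S\setminus C_i}|K_i|\dd\sigma<b_{ii}$, so \eqref{eq:dom} applies.
\end{proof}

\subsection{The Fej\'er kernel and parameters on the torus}

Let $\K=\C$ and $x_j=(\eip{t_{j,1}},\dots,\eip{t_{j,d}})$ with $t_j\in[0,1)^d$.
For $q>0$, the set $\Omega$ is called \emph{$q$-separated} if $\|t_i-t_j+r\|_\infty>q$ for all $i\ne j$ and $r\in\Z^d$.
Given $\hat f_j\in\C\setminus\{0\}$, the trigonometric moments are $f(k)=\sum_j\hat f_jx_j^k$, $k\in\Z^d$, in multi-index notation.
With $D:=\diag(\hat f_1,\dots,\hat f_M)$, the Fourier matrix and the moment matrix are
\begin{equation*}
 F_n:=\big(x_j^k\big)_{j=1,\dots,M;\;k\in\{0,\dots,n\}^d},\qquad
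 T_n:=\big(f(k-\ell)\big)_{\ell,k\in\{0,\dots,n\}^d}=F_n^*DF_n,
\end{equation*}
where $k$ is the column index.
We read kernel vectors as coefficient vectors of polynomials of max-degree at most $n$.
Set $c_1:=1$ and $c_d:=\sqrt2\,d$ for $d\ge2$, so that $c_d\le d^{3/2}$ for all $d$.

\begin{lemma}\label{lem:torus}
If $\Omega$ is $q$-separated and $n\ge c_d/q$, then $F_{n-1}$ has rank $M$.
\end{lemma}
\begin{proof}
The case $M=1$ is trivial, so let $M\ge2$, which forces $q<1/2$.
For $d=1$ we have $M<1/q\le n$, and $F_{n-1}$ contains an invertible $M\times M$ Vandermonde matrix.
For $d\ge2$ let $m:=\lceil n/2\rceil$.
The Fej\'er kernel
\begin{equation*}
 \Phi(u):=\sum_{|k|<m}\Big(1-\frac{|k|}{m}\Big)\eip{ku}=\frac{\sin^2(\pi mu)}{m\sin^2(\pi u)}
\end{equation*}
is nonnegative and has integral one over a period.
Since $mq\ge d/\sqrt2$,
\begin{equation*}
 2\int_{q/2}^{1/2}\Phi(u)\dd u\le\frac{2\cot(\pi q/2)}{\pi m}\le\frac{4}{\pi^2mq}\le\frac{4\sqrt2}{\pi^2d}<\frac{0.58}{d}.
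\end{equation*}
Hence $K(u):=\Phi(u_1)\cdots\Phi(u_d)$ has integral one over $\R^d/\Z^d$, and its integral over $Q:=(-q/2,q/2)^d$ is at least $(1-0.58/d)^d\ge(1-0.29)^2>1/2$, by Bernoulli's inequality with exponent $d/2$.
The cubes $C_j:=t_j+Q$ are disjoint in $\R^d/\Z^d$.
Lemma~\ref{lem:half} with $K_i(u)=K(t_i-u)$ shows that the trigonometric polynomials $p_j(t):=\int_{C_j}K(t-u)\dd u$ give an invertible matrix $(p_j(t_i))$.
Multiplying all $p_j$ by one exponential only scales the rows of this matrix, and it moves their frequencies from $\{1-m,\dots,m-1\}^d$ to $\{0,\dots,2m-2\}^d\subset\{0,\dots,n-1\}^d$.
\end{proof}

We obtain \cite[Thm.~3.11]{KMO} under a weaker hypothesis.

\begin{thm}
If $\Omega$ is $q$-separated and $n\ge c_d/q$, in particular if $n>d^{3/2}/q+d+1$, then $\Omega=\V(\ker T_n)$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:torus} and Theorem~\ref{thm:zeros} for the max-degree give $\Omega=\V(\ker F_n)$.
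The matrix $F_n$ contains $F_{n-1}$ and thus has rank $M$, so $\ker T_n=\ker F_n$ by \eqref{eq:ker}.
\end{proof}

\subsection{Chebyshev polynomials and parameters on the sphere}\label{sect:sphere}

Let $\K=\R$ and let $\Omega$ be a subset of the unit sphere $\Sp^{d-1}\subset\R^d$.
We assume $d\ge2$, since every function on $\Sp^0$ is affine and the theorem is trivial there.
For $q>0$, the set $\Omega$ is now called \emph{$q$-separated} if $\arccos(x_i^\top x_j)>q$ for all $i\ne j$.
We scale the surface measure $\sigma$ so that integration in polar coordinates about any $x\in\Sp^{d-1}$ reads
\begin{equation}\label{eq:polar}
 \int_{\Sp^{d-1}}g(x^\top y)\dd\sigma(y)=\int_0^\pi g(\cos\theta)\sin^{d-2}\theta\dd\theta.
\end{equation}

Let $Y_k^\ell$, $\ell=1,\dots,N_k$, be a basis of the real spherical harmonics of degree $k$.
All we need to know about them is that those with $k\le n$ form a basis for the restrictions of $\Pi_n$ to the sphere.
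Given $\hat f_j\in\R\setminus\{0\}$ and $D:=\diag(\hat f_1,\dots,\hat f_M)$, the moments, the spherical Fourier matrix, and the moment matrix are
\begin{equation*}
 f(k,\ell):=\sum_{j=1}^M\hat f_jY_k^\ell(x_j),\qquad
 Y_n:=\big(Y_k^\ell(x_j)\big)_{\substack{j=1,\dots,M\\k\le n,\ \ell\le N_k}},\qquad
 \tilde H_n:=Y_n^\top DY_n.
\end{equation*}
We read kernel vectors as coefficient vectors of spherical polynomials and write $\V_{\Sp^{d-1}}$ for their common zeros on the sphere.
The matrix $Y_n$ has rank $M$ if and only if $\Pi_n$ interpolates on $\Omega$.

Our kernel is built from the Chebyshev polynomial of the second kind $U_{m-1}$, which has degree $m-1$ and satisfies $U_{m-1}(\cos\theta)=\sin(m\theta)/\sin\theta$.

\begin{lemma}\label{lem:kernel}
Let $m\in\N$, $h:=\pi/m$, and $K(t):=(1+t)\,U_{m-1}(t)^d$. Then
\begin{equation*}
 \int_h^\pi|K(\cos\theta)|\sin^{d-2}\theta\dd\theta<\int_0^hK(\cos\theta)\sin^{d-2}\theta\dd\theta.
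\end{equation*}
\end{lemma}
\begin{proof}
We have $K(\cos\theta)>0$ on $(0,h)$, and on $(0,\pi)$
\begin{equation*}
 |K(\cos\theta)|\sin^{d-2}\theta=w(\theta)v(\theta),\qquad
 w(\theta):=|\sin m\theta|^d,\qquad
 v(\theta):=\frac{1+\cos\theta}{\sin^2\theta}=\frac1{1-\cos\theta}.
\end{equation*}
The function $v$ is positive and decreasing and has the antiderivative $-v(\theta)\sin\theta$.
For $0<\theta<h$ it follows that
\begin{equation}\label{eq:sum}
 \sum_{k=1}^{m-1}v(\theta+kh)\le\frac1h\int_\theta^\pi v(s)\dd s=\frac{\sin\theta}{h}\,v(\theta)<v(\theta).
\end{equation}
Multiply by $w(\theta)>0$ and integrate over $(0,h)$.
Since $w$ has period $h$, the result is $\int_h^\pi wv<\int_0^hwv$.
\end{proof}

\begin{lemma}\label{lem:sphere}
If $\Omega$ is $q$-separated and $n\ge2\pi d/q$, then $\Pi_n$ interpolates on $\Omega$.
\end{lemma}
\begin{proof}
Take $h$ and $K$ from Lemma~\ref{lem:kernel} with $m:=\lceil2\pi/q\rceil$.
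As $2h\le q$, the caps $C_j:=\{y\in\Sp^{d-1}:\arccos(x_j^\top y)<h\}$ are pairwise disjoint.
As $d(m-1)<2\pi d/q\le n$, the degree $d(m-1)+1$ of $K$ is at most $n$, and therefore
\begin{equation*}
 p_j(x):=\int_{C_j}K(x^\top y)\dd\sigma(y),\qquad j=1,\dots,M,
\end{equation*}
are polynomials in $\Pi_n$.
By \eqref{eq:polar} and Lemma~\ref{lem:kernel}, the functions $K_i(y):=K(x_i^\top y)$ satisfy the hypothesis of Lemma~\ref{lem:half}.
Hence the matrix $(p_j(x_i))$ is invertible.
\end{proof}

We arrive at \cite[Thm.~3.14]{KMO}, with the constant $2.5$ replaced by $2$.

\begin{thm}\label{thm:sphere}
If $\Omega\subset\Sp^{d-1}$ is $q$-separated and $n\ge2\pi d/q+1$, in particular if $n>2.5\pi d/q+1$, then
\begin{equation*}
 \Omega=\V_{\Sp^{d-1}}(\ker\tilde H_n).
\end{equation*}
Moreover, $\tilde H_n$ can be computed from the moments $f(k,\ell)$ with $k\le2n$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:sphere}, $\Pi_{n-1}$ interpolates on $\Omega$.
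In particular $Y_n$ has rank $M$, so \eqref{eq:ker} and Theorem~\ref{thm:zeros} give
\begin{equation*}
 \V_{\Sp^{d-1}}(\ker\tilde H_n)=\V_{\Sp^{d-1}}(\ker Y_n)=\Sp^{d-1}\cap\V(\I_n(\Omega))=\Omega.
\end{equation*}
For $k,r\le n$, the product $Y_k^\ell Y_r^s$ is the restriction of a polynomial in $\Pi_{2n}$.
It therefore equals $\sum_{t\le2n}\sum_ua_{t,u}Y_t^u$ with coefficients that do not depend on the measure, and the corresponding entry of $\tilde H_n$ is $\sum_j\hat f_jY_k^\ell(x_j)Y_r^s(x_j)=\sum_{t\le2n}\sum_ua_{t,u}f(t,u)$.
\end{proof}

This completes the proof of the main result.
As a by-product, the slack in \eqref{eq:sum} bounds the interpolating polynomials independently of the dimension and of the number of points.

\begin{corollary}
If $\Omega\subset\Sp^{d-1}$ is $q$-separated and $n\ge2\pi d/q$, then for every $b\in\R^M$ there is a $p\in\Pi_n$ with $p(x_j)=b_j$ for all $j$ and $|p(x)|\le3\|b\|_\infty$ for all $x\in\Sp^{d-1}$.
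\end{corollary}
\begin{proof}
Keep the notation of Lemmata~\ref{lem:kernel} and~\ref{lem:sphere} and their proofs, and set $\alpha:=\int_0^hwv$ and $\beta:=\int_h^\pi wv$.
From \eqref{eq:sum}, $\sin\theta\le\theta$, and $w(h-\theta)=w(\theta)$ we get
\begin{equation*}
 \beta-\frac\alpha2\le\int_0^h\Big(\frac\theta h-\frac12\Big)w(\theta)v(\theta)\dd\theta
 =\int_0^{h/2}\Big(\frac12-\frac\theta h\Big)w(\theta)\big(v(h-\theta)-v(\theta)\big)\dd\theta\le0.
\end{equation*}
By \eqref{eq:dom} with $\gamma=\alpha-\beta$, the interpolant $p=\sum_ja_jp_j$ has $\|a\|_\infty\le\|b\|_\infty/(\alpha-\beta)$.
Since the caps are disjoint, \eqref{eq:polar} gives $\sum_j|p_j(x)|\le\alpha+\beta$ on the sphere, and $(\alpha+\beta)/(\alpha-\beta)\le3$.
\end{proof}

\section{Summary}

A polynomial kernel with more than half of its mass within distance $q/2$ of its center yields interpolation at all $q$-separated sets, and one further degree identifies the points.
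On the sphere, $(1+t)U_{m-1}(t)^d$ with $m=\lceil2\pi/q\rceil$ is such a kernel in every dimension $d\ge2$.
This proves the theorem of Kunis, M\"oller, and von der Ohe by linear algebra and one-variable calculus, with a smaller constant and with uniformly bounded interpolants.

\end{document}
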